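# Lattice Quantization Supplies All but a $\log d/d$ Fraction of the Privacy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private federated learning (FL) distorts each model update twice, by adding privacy preserving noise (PPN) and by quantizing. We determine how much of the PPN a lattice quantizer can replace when the server knows the lattice and the dither. In dimension $d$, a random lattice preceded by a weak heavy-tailed PPN gives pure $\epsilon$-local differential privacy (LDP) for every dither. Its mean squared error (MSE) is within a factor $1+\eta$ of the best unquantized additive noise, for any fixed $\eta>0$, and the PPN accounts for only an $O(\log d/d)$ fraction of that error. The same scheme matches the Gaussian mechanism in Gaussian differential privacy up to a factor $1+\eta$. Its message is within $O(\log d)$ bits of the best non-private unbiased quantizer. For small $\epsilon$, the fraction $\log d/d$ is optimal over all lattices and rotation-invariant PPNs, and no PPN improves it by more than the logarithm. Scalar quantizers save only a constant factor. Once $\epsilon\gg\log d$, the PPN can be omitted except with probability exponentially small in $\epsilon$.

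## I. Introduction

Users in FL send high-dimensional updates over limited links to a server that they need not trust. Compression and privacy both call for distorting these updates, and it is natural to ask that one distortion serve both purposes.

Lang, Sofer, Shaked and Shlezinger [1] made this idea concrete in JoPEQ. The error of a subtractively dithered lattice quantizer acts as independent additive noise [2], so they add only a low-power PPN to complete it to a private mechanism. They also suggest that multivariate designs are superior, and that coarse quantization makes the PPN negligible.

These suggestions do not follow from the analysis in [1]. There the PPN is specified by dividing a nowhere vanishing characteristic function by that of the lattice cell. The latter has zeros, so the quotient is not a characteristic function. The condition for a negligible PPN [1, Thm. III.3] compares only variances. Moreover, Shahmiri, Ling and Li [3] observed that privacy must hold against a server that knows the dither, which is impossible without private randomness.

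Later schemes obtain privacy in other ways. Randomized quantizers can produce exact Gaussian error, but then require trusted or secure aggregation [4]. The dithered mechanisms of Kalinin and Pagh [5] inherit their privacy from full-strength noise by post-processing. The scalar scheme of [3] simulates Laplace noise with a relaxed guarantee against the server. Generic compressors replace the quantizer by a sampler, at the price of computational assumptions [6] or of a factor greater than two in $\epsilon$ [7]. None of these works shows that the error of a nearest-neighbor quantizer can provide most of the protection.

In this work we show that it can provide almost all of it. With a suitable lattice and PPN, the JoPEQ architecture is asymptotically optimal in distortion and rate under both pure and Gaussian privacy. Its PPN is weaker than the optimal stand-alone noise by a factor of order $d/\log d$. We prove converse bounds showing that this is the right order, and that under pure LDP scalar quantizers gain only a constant.

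The PPN is a Gaussian with a random heavy-tailed variance. Convolving it with a nearly round Voronoi cell of radius $r$ gives a density that behaves like $\min\{1,(r/\|x\|)^d\}$, whose logarithmic slope $d/r$ is optimal. The difficulty is that pure privacy requires this slope everywhere, including at the corners of a polytope with exponentially many facets.

Section II gives the model. Section III presents the scheme and its analysis, and Section IV concludes. Proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathcal B(x,r)$ is a closed ball, and $|\mathcal A|$ is the volume of a set. The vector $G$ is standard Gaussian in $\mathbb R^d$, and $\Phi$ is the standard normal distribution function. We write $X_\pm=\max(\pm X,0)$. The letters $c,C$ denote positive absolute constants.

## II. System Model and Preliminaries

### A. Federated Learning

In each round, a user holds an update $x\in\mathbb R^d$ and the server forms an estimate $\hat x$. If the users' estimates are independent and unbiased with MSE $D$, averaging them with weights $\alpha_k$ gives MSE $D\sum_k\alpha_k^2$. We therefore study one user in one round.

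### B. Quantization Preliminaries

For a lattice $\mathcal L\subset\mathbb R^d$, let $Q$ be the nearest-point map, with ties broken periodically. Let $\mathcal V$ be the closed Voronoi cell of the origin.

**Definition II.1.** A lattice is *$(r,N)$-regular* if every ball of radius $r$ contains between $1$ and $N$ lattice points, and $\mathcal B(0,r/3)\subset\mathcal V$.

Regularity implies $\mathcal V\subset\mathcal B(0,r)$ and $|\mathcal B(0,r)|\le N|\mathcal V|$. It holds for random lattices by a theorem of Ordentlich, Regev and Weiss.

**Theorem II.2** ([8, Thm. 1.2]). *Let $d>25$ and $\delta\in(0,1)$, and let $\mathcal K$ be a convex body with $|\mathcal K|\ge2^{66}(2/\delta)^{6.5}d^3$. With probability at least $1-\delta$, a Haar–Siegel random lattice of unit covolume has between $|\mathcal K|/2$ and $3|\mathcal K|/2$ points in every translate of $\mathcal K$.*

Take $\mathcal K=\mathcal B(0,r)$ of volume $d^4$. By Siegel's mean value theorem [9], the expected number of nonzero lattice points in $\mathcal B(0,2r/3)$ is $(2/3)^dd^4$. A random lattice is thus $(r,2d^4)$-regular with probability tending to one. Rescaling gives any desired $r$.

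### C. Local Differential Privacy Preliminaries

The server's *view* consists of the message and all shared randomness. Fix a sensitivity $\Delta$, such as the diameter of the ball to which updates are clipped.

**Definition II.3.** A scheme is *$\epsilon$-LDP* if $\Pr_x[\mathcal E]\le e^\epsilon\Pr_{x'}[\mathcal E]$ for every event $\mathcal E$ of the view and all $\|x-x'\|\le\Delta$. It is *$\mu$-GDP* (Gaussian differentially private [10]) if instead
$$\Phi^{-1}(\Pr\nolimits_x[\mathcal E])\le\Phi^{-1}(\Pr\nolimits_{x'}[\mathcal E])+\mu .$$

The Gaussian mechanism is $\mu$-GDP with MSE $d\Delta^2/\mu^2$. Any $\mu$-GDP scheme has all of its $(\epsilon,\delta)$, Rényi and composition guarantees [10].

### D. Problem Formulation

We adapt the three requirements of [1].

- **R1 (Privacy):** the view is $\epsilon$-LDP or $\mu$-GDP.
- **R2 (Compression):** the message has small expected length.
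- **R3 (Universality):** the law of $\hat x-x$ does not depend on $x$.

A *lattice scheme* has message and estimate
$$\lambda=Q(Ux+v+n),\qquad \hat x=U^{T}(\lambda-v).\tag{1}$$
The orthogonal matrix $U$ is Haar distributed, the dither $v$ is uniform on $\mathcal V$, and both are shared. The PPN $n$ is private. All three are independent. This is JoPEQ applied to the whole update, with a public scale and a public rotation.

Let $P=\mathbb E\|n\|^2$ be the PPN power. The quantization error $e_Q=Ux+v+n-\lambda$ is uniform on $\mathcal V$ and independent of $(U,n)$ [2]. Hence R3 holds, with MSE
$$D=\mathbb E\|e_Q\|^2+P .$$
We ask how small $P$ can be while $D$ and the rate remain optimal.

Privacy is determined by $u(y)=\Pr[Q(y+n)=0]$, since
$$\Pr[\lambda\mid x,U,v]=u(Ux+v-\lambda).\tag{2}$$
Given $x,x'$, put $y=U(x+x')/2+v-\lambda$. Translates of $\mathcal V$ tile $\mathbb R^d$, so the view is almost surely equivalent to $(U,y)$. Its densities under $x$ and $x'$ are
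$$u\big(y\pm U(x-x')/2\big)/|\mathcal V|.\tag{3}$$
The scalar form of this identity appears in [3, Lemma 5].

## III. Privacy from Quantization

### A. The Scheme

*1) Initialization.* Fix $\eta\in(0,1)$ and an $(r,N)$-regular lattice with
$$N\ge d\ge C_0\,\eta^{-6}\ln N,\tag{4}$$
where $C_0$ is a sufficiently large absolute constant. Set
$$a=\sqrt{2\ln(8N)},\qquad A=2000/\eta^2,\qquad s_0=(Aar/d)^2 .$$

*2) Encoding.* The user draws $S$ with $\Pr[S>s]=(s_0/s)^2$ for $s\ge s_0$. It sets $n=\sqrt S\,G$, with $G$ independent of $S$, and sends $\lambda$ of (1) using a prefix code.

*3) Decoding.* The server computes $\hat x$ from (1). This estimate is unbiased, and
$$P=2ds_0\le C\eta^{-4}\,\frac{\ln N}{d}\,r^2,\qquad D\le r^2+P\le(1+\eta)r^2.\tag{5}$$

### B. Analysis

*1) Privacy.* Our main result holds for every value of the shared randomness, even one chosen by the server.

**Theorem III.1.** *For all $x,x'\in\mathbb R^d$, all $U,v$ and all $\lambda\in\mathcal L$,*
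$$\Pr[\lambda\mid x,U,v]\le\Big(1+\frac{\|x-x'\|}{r}\Big)^{(1+\eta)d}\Pr[\lambda\mid x',U,v].$$

*Proof:* See Appendix A.

When $U$ and $v$ are drawn as prescribed, the scheme is also nearly as private as Gaussian noise of the same total power.

**Theorem III.2.** *For every $\Delta>0$, the scheme is $\mu$-GDP with $\mu=(1+\eta)\Delta\sqrt d/r$.*

*Proof:* See Appendix B.

*2) Compression.* These guarantees cost logarithmically many bits for the entire vector.

**Theorem III.3.** *For inputs in $\mathcal B(0,\rho)$, the expected message length can be made at most*
$$\tfrac d2\log_2(1+\rho^2/D)+C\eta^{-4}\ln N .$$
*Every unbiased prefix-coded scheme with MSE at most $D$ on this ball needs at least $\frac d2\log_2(1+\rho^2/D)-C\ln d$ expected bits for some input. This holds with any shared randomness and with no privacy constraint.*

*Proof:* See Appendix C.

*3) Distortion.* Put $D^*=\Delta^2/(e^{\epsilon/d}-1)^2$, which is close to $d^2\Delta^2/\epsilon^2$ when $\epsilon\ll d$. The next bound is a volume argument of the kind introduced in [11].

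**Theorem III.4.** *Every $\epsilon$-LDP mechanism satisfying R3, quantized or not, has MSE at least $\frac d{d+2}D^*$.*

*Proof:* See Appendix D.

**Corollary 1.** *Fix $\eta\in(0,1/4)$ and let $d\ge d_0(\eta)$. There are lattice schemes with the following properties.*

*(i) For $0<\epsilon\le d$: $\epsilon$-LDP, with $D\le(1+C\eta)D^*$ and $P\le C\eta^{-4}\frac{\ln d}{d}D^*$.*

*(ii) For $\mu>0$: $\mu$-GDP, with $D\le(1+C\eta)\,d\Delta^2/\mu^2$ and $P\le C\eta^{-4}(\ln d)\Delta^2/\mu^2$.*

*(iii) For $C\eta^{-5}\ln d\le\epsilon\le d$: the guarantees of (i), with $\Pr[n\ne0]=e^{-\eta\epsilon}$ and the bound on $P$ multiplied by $e^{-\eta\epsilon}$.*

*Proof:* See Appendix D.

In (ii), the user injects only as much noise as the Gaussian mechanism puts on $O(\log d)$ of its $d$ coordinates.

*4) Necessary PPN power.* The following bounds apply to all lattices, regular or not.

**Theorem III.5.** *Consider any lattice scheme with $d\ge C$, and let $M\ge1$.*

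*(a) If it is $\epsilon$-LDP, then $P\ge e^{-2\epsilon}d\Delta^2/(7\epsilon^2)$.*

*(b) If it is $\epsilon$-LDP with $\epsilon\le cM^{-2}\ln d$, the PPN is rotation invariant, and $D\le Md^2\Delta^2/\epsilon^2$, then $P\ge cM^{-2}(d\ln d)\Delta^2/\epsilon^2$.*

*(c) If it is $\mu$-GDP with $\mu\le1$ and $D\le Md\Delta^2/\mu^2$, then $P\ge c_M\Delta^2/\mu^2$, where $c_M>0$ depends only on $M$.*

*(d) If it is $\epsilon$-LDP with $\epsilon\le cd$ and $\mathcal L$ is a multiple of $\mathbb Z^d$, then $P\ge c\,d^2\Delta^2/\epsilon^2$.*

*Proof:* See Appendix E.

### C. Discussion

A PPN of any law, drawn independently and added before the rotation, becomes rotation invariant in (1). For such PPNs, near-optimal MSE and $\epsilon\le c\ln d$, Corollary 1(i) and Theorem III.5(b) give
$$\min P/D=\Theta(\log d/d).$$
For PPNs tailored to the orientation of the lattice with $\epsilon\le1$, and for GDP with $\mu\le1$, our bounds differ by a factor $\log d$. For $\epsilon\gg\log d$, Corollary 1(iii) is a rigorous form of the negligible-PPN claim of [1].

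Both design choices matter. Theorem III.5(d) rules out scalar quantizers. A Gaussian PPN cannot give pure LDP at any power, because $u$ would then decay faster than exponentially.

Under pure LDP, our optimality statement is relative to R3. On a bounded ball, mechanisms whose error law depends on the input can have smaller MSE [12]. Our results are also asymptotic. The constants are large, and no efficient nearest-point algorithm is known for random lattices.

## IV. Conclusions

The error of a high-dimensional lattice quantizer protects a user even from a server that knows the dither. A vanishing amount of heavy-tailed PPN turns it into a mechanism with asymptotically optimal additive distortion and rate. It remains open whether efficiently decodable lattices achieve a comparable gain, and whether a PPN tailored to the lattice can remove the logarithm.

## Appendix

We use Gaussian isoperimetry, Gaussian concentration and Sudakov's minoration in their standard forms [13].

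### A. Proof of Theorem III.1

Scale so that $r=1$. By (4), $a\ge3$ and $A^2a^2\le d$. Hence $d^{-2}\le s_0\le1/d$ and $\gamma:=3a/\sqrt d\le1/2$. Write
$$p_s(x)=\Pr[x+\sqrt sG\in\mathcal V],\qquad u(x)=\mathbb E\,p_S(x).$$
By (2), we must prove $u(x)\le(1+\|x-x'\|)^{(1+\eta)d}u(x')$.

For $x\in\mathbb R^d$ and $z\in\mathcal V$ with $\|z\|<1$, define
$$h=\sqrt{1-\|z\|^2},\qquad \tau=\frac{\|x-z\|}h,\qquad \omega=\sqrt{1+\tau^2},\qquad m=\frac{d\tau^2}{\omega^2},$$
$$s(z)=\frac{h^2\omega^2}d=\frac{1-\|z\|^2+\|x-z\|^2}d .$$

*1) Lower bounds on $u$.* The first lemma says that $\mathcal V$ has no thin corners.

**Lemma A.1.** *Let $\theta=\gamma h$ and $Z=(1-\theta)(z+hG/\sqrt d)$. Then $\Pr[Z\in\mathcal V]\ge1/2$.*

*Proof.* Let $\sigma=(1-\theta)h/\sqrt d$ and $b=a\sigma$, so $b\le\theta/3$. Since $\mathbb E\|Z\|\le1-\theta$, concentration gives $\Pr[\|Z\|>1-b]\le e^{-2a^2}\le1/4$.

If $\|Z\|\le1-b$ and $Z\notin\mathcal V$, then for some $\lambda\ne0$ the event
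$$\mathcal E_\lambda=\{\|Z-\lambda\|<\|Z\|,\ \|Z-\lambda\|\le1-b\}$$
occurs. Let $q_\lambda=\Pr[\|Z-\lambda\|\le1]$, so that $\sum_\lambda q_\lambda\le N$. We claim that $\Pr[\mathcal E_\lambda]\le e^{-a^2/2}q_\lambda$.

If $q_\lambda\le1/2$, isoperimetry gives
$$\Pr[\|Z-\lambda\|\le1-b]\le\Phi(\Phi^{-1}(q_\lambda)-a)\le e^{-a^2/2}q_\lambda .$$
Now let $q_\lambda>1/2$. By convexity, $\mathcal B((1-\theta)z,\theta/3)\subset\mathcal V$. The half-space of points closer to $\lambda$ than to $0$ is therefore at distance at least $a\sigma$ from $\mathbb EZ$. Its probability is at most $\Phi(-a)\le e^{-a^2/2}/2$, which proves the claim.

Summing gives $\sum_{\lambda\neq0}\Pr[\mathcal E_\lambda]\le Ne^{-a^2/2}=1/8$. ∎

**Lemma A.2.** *If $s(z)\ge s_0$, then*
$$u(x)\ge\omega^{-(d+4)}\exp(-7a\sqrt m-26a^2).\tag{A.1}$$

*Proof.* Let $s=s(z)$ and $w=(1-\theta)z-x$. Then $\|w\|\le(\tau+\gamma)h$ and $\sigma^2/s=(1-\theta)^2/\omega^2$. A change of measure gives $p_s(x)=\mathbb E[\mathbf 1_{\mathcal V}(Z)e^{-\ell}]$, where
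$$\ell=\frac d2\ln\frac s{\sigma^2}-\frac{\|G\|^2}2+\frac{\|w+\sigma G\|^2}{2s}.$$
Using $-\ln(1-\theta)\le\theta+\theta^2$ and $\theta\le\gamma$,
$$\begin{aligned}\mathbb E\ell&\le d\ln\omega+d(\theta+\theta^2)+\frac{d(-2\theta+\theta^2+2\tau\gamma+\gamma^2)}{2\omega^2}\\&\le d\ln\omega+2d\gamma\tau/\omega+2d\gamma^2=d\ln\omega+6a\sqrt m+18a^2 .\end{aligned}$$
Also,
$$\operatorname{Var}\ell=\frac{\sigma^2\|w\|^2}{s^2}+\frac d2\Big(1-\frac{\sigma^2}s\Big)^2\le\frac{3d}2\Big(\frac\tau\omega+2\gamma\Big)^2=\frac32(\sqrt m+6a)^2 .$$
By Chebyshev's inequality and Lemma A.1, with probability at least $1/4$ we have both $Z\in\mathcal V$ and $\ell\le\mathbb E\ell+2\sqrt{\operatorname{Var}\ell}$. Since $a\ge3$,
$$p_s(x)\ge\omega^{-d}\exp(-7a\sqrt m-24a^2).$$

Comparing densities gives $p_{s'}\ge(s/s')^{d/2}p_s\ge p_s/2$ for $s'\in[s,s+s/d]$. The variable $S$ lies in this interval with probability at least $(s_0/s)^2/d\ge d^{-3}\omega^{-4}$. Finally, $2d^3\le e^{2a^2}$. ∎

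*2) Upper bounds from an enclosing ball.* For $x\notin\mathcal V$, let $z_*$ minimize $\tau$. A minimizer exists because $\tau\to\infty$ as $\|z\|\to1$. Stars denote values at $z_*$. For $x\in\mathcal V$, set $z_*=x$, $\omega_*=1$, $m_*=0$ and $s_*=(1-\|x\|^2)/d$.

**Lemma A.3.** *The following hold.*

*(a) $p_s(x)\le\omega_*^{-d}$ for all $s$. If $s\le s_*/(1+\eta/2)$, then $p_s(x)\le\omega_*^{-d}e^{-\eta^2m_*/64}$.*

*(b) The map $x\mapsto\omega_*(x)$ is $1$-Lipschitz.*

*(c) Every $z$ on the segment $[0,z_*]$ with $\|z\|<1$ satisfies $\tau\le h\omega$.*

*Proof.* Let $x\notin\mathcal V$. The function $\|x-z\|^2-\tau_*^2(1-\|z\|^2)$ attains its minimum over $\mathcal V$ at $z_*$. With $o=(\omega_*^2z_*-x)/\tau_*^2$, the first-order condition reads $\langle o,z-z_*\rangle\ge0$ on $\mathcal V$. Therefore
$$\|z-o\|^2+1-\|z\|^2\le1-2\langle o,z_*\rangle+\|o\|^2=:R^2\qquad(z\in\mathcal V).\tag{A.2}$$
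In particular, $\mathcal V\subset\mathcal B(o,R)$. The first-order condition at $z=0$ gives $R\ge1$. From $z_*-o=(x-z_*)/\tau_*^2$ we obtain
$$R=h_*\omega_*/\tau_*,\qquad\|x-o\|=\omega_*R,\qquad R^2\tau_*^2=ds_* .$$

(a) For $\xi\ge1$, Chernoff's bound for the ball $\mathcal B(o,R)$ gives
$$\ln p_s(x)\le-\frac d2\ln\xi-\frac{R^2(\xi-1)(\omega_*^2-\xi)}{2s\xi}.$$
The choice $\xi=\omega_*^2$ proves the first claim. For the second, take $\xi=\omega_*^2-\eta\tau_*^2/8$ and use $\ln(\omega_*^2/\xi)\le\eta\tau_*^2/(8\xi)$:
$$\ln p_s(x)\le-d\ln\omega_*-\frac{d\eta\tau_*^2}{16\xi}\Big[\frac{s_*}s\Big(1-\frac\eta8\Big)-1\Big].$$
The bracket is at least $\eta/4$, and $\xi\le\omega_*^2$. For $x\in\mathcal V$ both claims are trivial.

(b) Let $\tau',\omega'$ be the quantities of a pair $(x',z)$. By (A.2) and Cauchy–Schwarz,
$$\|x'-o\|\le\|z-o\|+\tau'h\le\omega'R .$$
Hence $\omega_*(x')\ge\|x'-o\|/R\ge\omega_*(x)-\|x-x'\|$, also when $x'\in\mathcal V$. For $x\in\mathcal V$, the resulting inequality holds because $\omega_*\ge1$.

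(c) The inequality $\tau\le h\omega$ is equivalent to $\|z\|(\|z\|+\|x-z\|)\le1$. The latter holds at $z_*$, since $R\ge1$ or $z_*=x$. Neither factor increases as $z$ moves from $z_*$ toward $0$. ∎

Since $s(0)\ge1/d\ge s_0$, some $z\in[0,z_*]$ with $\|z\|<1$ has $s(z)=\max(s_*,s_0)$. Put
$$Y=d\sqrt{\max(s_*,s_0)}\ge Aa .$$
At this $z$, part (c) gives $d\tau^2\le Y^2$, so $m\le Y^2$ and $d\ln\omega\le Y^2/2$. Then (A.1) yields
$$\sqrt{2\ln(1/u(x))}\le(1+2/d)(Y+8a)\le(1+2/d)(1+8/A)Y.\tag{A.3}$$

*3) Distant inputs.* The density of $n$ is
$$f(w)=2s_0^2\int_{s_0}^\infty s^{-3}(2\pi s)^{-d/2}e^{-\|w\|^2/(2s)}\,ds .$$
It decreases in $\|w\|$. The substitution $s=\|w\|^2t$ shows that $\|w\|^{d+4}f(w)$ increases. If $\|x\|\ge2$, every point of $\mathcal V$ is at distance at least $1$ from $x$. Integrating over $\mathcal V$ gives
$$u(x)\le(1+\|x-x'\|)^{d+4}u(x')\qquad\text{for all }x'.\tag{A.4}$$
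This proves the theorem for $\|x\|\ge2$. For $\|x\|<2$, the choice $z=0$ shows that $\omega_*^2\le5$.

*4) Gradient bound.* We claim that everywhere
$$\|\nabla\ln u\|\le(1+\eta/3)d.\tag{A.5}$$
By (A.4) we may assume $\|x\|<2$. We have $\nabla p_s=s^{-1/2}\mathbb E[G\,\mathbf 1_{\mathcal V}(x+\sqrt sG)]$. By Jensen's inequality, the mean of $G$ conditioned on an event of probability $p$ has norm at most $\sqrt{2\ln(1/p)}$. Thus
$$\|\nabla p_s\|\le I(p_s)/\sqrt s,\qquad I(p)=p\sqrt{2\ln(1/p)} .$$
The function $I$ is concave and nonnegative. For any $s_1>0$, it follows that
$$\|\nabla u\|\le\frac{I(u)}{\sqrt{s_1}}+\frac{\mathbb E[I(p_S);\,S<s_1]}{\sqrt{s_0}}.\tag{A.6}$$

*Case 1: $s_*\le s_0$ or $m_*\le A^2a^2/4$.* Here (A.3) holds with $Y=Aa$. This is immediate if $s_*\le s_0$. Otherwise apply (A.1) at $z_*$, noting that $m_*\le d/4$ and so
$$d\ln\omega_*=-\tfrac d2\ln(1-m_*/d)\le m_* .$$
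Taking $s_1=s_0$ in (A.6) gives $\|\nabla\ln u\|\le(1+2/d)(1+8/A)d$.

*Case 2: $s_*>s_0$ and $m_*>A^2a^2/4$.* Take $s_1=s_*/(1+\eta/2)$. By (A.3), the first term of (A.6) is at most
$$(1+\eta/4)(1+2/d)(1+8/A)\,d\,u .$$
Next, $7a\sqrt{m_*}+26a^2\le15m_*/A\le\eta^2m_*/128$. For $s<s_1$, Lemma A.3(a) and (A.1) therefore give
$$p_s/u\le25e^{-\eta^2m_*/128}\le d^{-4}.$$
Since $I(q)\le\sqrt q$ on $[0,1]$,
$$I(p_s)\le p_s\sqrt{2\ln(1/u)}+uI(p_s/u)\le u\big(2\sqrt{5d}\,d^{-4}+d^{-2}\big).$$
As $s_0^{-1/2}\le d$, the second term of (A.6) is at most $u$. In both cases, (A.5) follows from (4).

*5) Conclusion.* Let $t=\|x-x'\|$ and $\|x\|<2$. If $t\le\eta/3$, combine (A.5) with $t\le(1+\eta/3)\ln(1+t)$.

Now let $t>\eta/3$, and put $E_0=(A+8)^2a^2$. Using (A.1) when $s_*\ge s_0$ and (A.3) otherwise, we have
$$u(x')\ge\omega_*(x')^{-(d+4)}e^{-7a\sqrt d-E_0},\qquad\inf_{\mathcal V}u\ge e^{-E_0}.\tag{A.7}$$
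Lemma A.3 gives $u(x)\le\omega_*(x)^{-d}$ and $\omega_*(x')\le(1+t)\omega_*(x)$. Hence
$$u(x)/u(x')\le25\,e^{7a\sqrt d+E_0}(1+t)^{d+4}.$$
By (4), $\ln25+7a\sqrt d+E_0\le\eta^2d/8\le(\eta d-4)\ln(1+t)$. ∎

### B. Proof of Theorem III.2

Asymptotic Gaussian privacy of high-dimensional noise was studied in [14], and Lipschitz tilts of strongly log-concave measures in [15]. We use a spherical version of the latter comparison.

**Lemma B.1.** *Let $\nu$ be uniform on the unit sphere. Let $g$ be $L$-Lipschitz with $\int e^gd\nu=1$. For every measurable $0\le\chi\le1$ with $0<\int\chi\,d\nu<1$,*
$$\Big|\Phi^{-1}\Big(\int\chi e^gd\nu\Big)-\Phi^{-1}\Big(\int\chi\,d\nu\Big)\Big|\le\ell:=\frac L{\sqrt{d-2}} .$$

*Proof.* By [16], the geodesic $\delta$-neighborhood of a set of $\nu$-measure $\Phi(t)$ has measure at least $\Phi(t+\delta\sqrt{d-2})$. Let $q(t)$ be the $\Phi(t)$-quantile of $g$. Applying the inequality to sublevel sets of $g$ shows that $q$ is $\ell$-Lipschitz.

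Thus $e^{q(t)-\ell t}$ is nonincreasing, and the probability density $e^{q}\Phi'$ is stochastically dominated by $\mathcal N(\ell,1)$. If $\int\chi\,d\nu=\Phi(-t_0)$, the Neyman–Pearson lemma gives
$$\int\chi e^gd\nu\le\int_{t_0}^\infty e^{q(t)}\Phi'(t)\,dt\le\Phi(\ell-t_0).$$
Applying this to $1-\chi$ gives the other direction. ∎

Let $t=\|x-x'\|>0$ and $\theta=U(x-x')/t$. By (3), the pair $(\theta,y)$ is sufficient for distinguishing $x$ from $x'$. The symmetry $\theta\mapsto-\theta$ shows that $y$ has the same marginal under both inputs.

Given $y$, the two laws of $\theta$ have $\nu$-densities proportional to $u(y\pm t\theta/2)$. By (A.5), their logarithms are Lipschitz with constant $(1+\eta/3)dt/(2r)$. Comparing each with $\nu$ by Lemma B.1 proves the GDP inequality conditionally on $y$, with parameter
$$\frac{(1+\eta/3)dt}{r\sqrt{d-2}}\le\mu .$$
The map $p\mapsto\Phi(\Phi^{-1}(p)+\mu)$ is concave, so averaging over $y$ completes the proof. ∎

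### C. Proof of Theorem III.3

Let $g$ be the centered Gaussian density with variance $(\rho^2+D)/d$ per coordinate. Given $v$, use a Shannon code for
$$q(\lambda)=g(\lambda-v)/Z(v),\qquad Z(v)=\sum_{\lambda\in\mathcal L} g(\lambda-v).$$
We have $\mathbb EZ(v)=1/|\mathcal V|$ and $\mathbb E\|\lambda-v\|^2\le\rho^2+D$. By Jensen's inequality,
$$\mathbb E\ln\frac1{q(\lambda)}\le\frac d2\ln\frac{2\pi e(\rho^2+D)}d-\ln|\mathcal V| .$$
Stirling's formula gives $|\mathcal V|\ge|\mathcal B(0,r)|/N\ge(2\pi er^2/d)^{d/2}/(CN\sqrt d)$. By (5), $\frac d2\ln(D/r^2)\le A^2a^2$. The upper bound follows.

For the converse, let $X$ be uniform on $\mathcal B(0,\rho)$ and set $\alpha=\rho^2/(\rho^2+D)$. Unbiasedness gives $\mathbb E\|X-\alpha\hat X\|^2\le\rho^2D/(\rho^2+D)$. The expected length is at least the mutual information between $X$ and $\hat X$. By the Gaussian maximum-entropy bound, this is at least
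$$\log_2|\mathcal B(0,\rho)|-\frac d2\log_2\frac{2\pi e\rho^2D}{d(\rho^2+D)} .$$
Stirling's formula finishes the proof. ∎

### D. Proofs of Theorem III.4 and Corollary 1

*Theorem III.4.* After adding an arbitrarily weak Gaussian, the error has a bounded continuous density $f$ with $f(w')\ge e^{-\epsilon}f(w)$ whenever $\|w-w'\|\le\Delta$. For $0<t<\sup f$, let $\mathcal A_t=\{f>t\}$, and let $\varrho(t)$ be the radius of a ball of the same volume.

Since $\mathcal A_t+\mathcal B(0,\Delta)\subset\mathcal A_{te^{-\epsilon}}$, the Brunn–Minkowski inequality gives
$$(1+\Delta/\varrho(t))^d\,|\mathcal A_t|\le|\mathcal A_{te^{-\epsilon}}| .$$
Integrate in $t$. Under the probability measure $|\mathcal A_t|\,dt$, we get $\mathbb E(1+\Delta/\varrho)^d\le e^\epsilon$. By convexity, $\mathbb E\varrho\ge\sqrt{D^*}$. Centered balls minimize the second moment at a given volume, so the MSE is at least $\frac d{d+2}\mathbb E\varrho^2\ge\frac d{d+2}D^*$. ∎

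*Corollary 1.* Take $N=2d^4$. For (i), choose $r$ so that $(1+\eta)d\ln(1+\Delta/r)=\epsilon$. When $\epsilon\le d$, this gives $r^2\le(1+C\eta)D^*$. For (ii), choose $r=(1+\eta)\Delta\sqrt d/\mu$. Now apply (5) and Theorems III.1 and III.2.

For (iii), calibrate $r$ as in (i), with $(1-2\eta)\epsilon$ in place of $\epsilon$. Privately keep $n$ with probability $\delta=e^{-\eta\epsilon}$, and replace it by $0$ otherwise. By (A.7), the new function $\tilde u$ satisfies
$$\delta u\le\tilde u\le(1-\delta)\mathbf 1_{\mathcal V}+\delta u\le e^{E_0}u .$$
The privacy loss grows by at most $E_0+\eta\epsilon\le2\eta\epsilon$. ∎

### E. Proof of Theorem III.5

We may assume $P<\infty$. The function
$$\psi(y)=\max_{\lambda\in\mathcal L}\big(\langle y,\lambda\rangle-\|\lambda\|^2/2\big)$$
is convex, $\nabla\psi=Q$ almost everywhere, and $\psi(y)-\|y\|^2/2$ is periodic. By (3) and continuity of translation in $L^1$, $\epsilon$-LDP implies that for every $\|t\|\le\Delta$,
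$$u(y+t)\le e^\epsilon u(y)\quad\text{for almost every }y.\tag{E.1}$$

Without PPN, the output of $Q$ never moves against a shift of its input. The next lemma bounds how far a PPN can make it do so.

**Lemma E.1.** *Let $v$ be uniform on $\mathcal V$, let $n,n'$ be copies of the PPN, and let $t$ be centered and square integrable, all independent. Put $J=Q(v+t+n')-Q(v+n)$ and $X=\langle J,t\rangle$. Then $\mathbb EX=\mathbb E\|t\|^2$ and $\mathbb EX_-\le P/2$.*

*Proof.* Condition on $t,n,n'$ and put $k=n'-n$. Periodicity shows that $J$ has mean $t+k$, which gives the first claim.

For the second, replace $Q$ by the gradient of a mollification of $\psi$. Its Hessian $H$ is positive semidefinite and periodic, and its mean is the identity. Integrating along the segment from $v+n$ to $v+t+n'$,
$$X=\int_0^1t^TH(t+k)\ge-\frac14\int_0^1k^THk .$$
The mean of $X_-$ over $v$ is thus at most $\|k\|^2/4$. Remove the mollification by Fatou's lemma, and use $\mathbb E\|k\|^2\le2P$. ∎

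*Part (a).* Let $\kappa=\epsilon/\Delta$ and $t=G/\kappa$. By (E.1), the function $g_j(t)=\Pr[J=j\mid t]$ satisfies
$$g_j(t')\le e^{\epsilon+\kappa\|t-t'\|}g_j(t).$$
For $j\ne0$, write $t=t_\perp+\xi j/(\kappa\|j\|)$, where $\xi$ is standard normal and independent of $t_\perp$. Compare $g_j(t)$ with $g_j(t_\perp)$ and sum over $j$:
$$\mathbb EX_+\le e^{2\epsilon}\,\frac{\mathbb E[\xi_+e^{\xi}]}{\mathbb E[\xi_+e^{-\xi}]}\,\mathbb EX_-\le14e^{2\epsilon}\,\mathbb EX_- .$$
Lemma E.1 now gives $d/\kappa^2\le7e^{2\epsilon}P$.

*Smoothing for parts (b) and (d).* Add to $n$ an independent Gaussian of variance $\Delta^2/\epsilon$ per coordinate. The new $u$ is smooth and satisfies (E.1) everywhere. For a unit vector $\theta$, a Gaussian change of measure and Jensen's inequality give
$$e^\epsilon u(y)\ge u(y+\Delta\theta)\ge u(y)\exp\big(\Delta\langle\nabla\ln u(y),\theta\rangle-\epsilon/2\big).$$
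Rescale so that $\Delta/\epsilon=3/2$. Then $\|\nabla\ln u\|\le1$, and the new PPN, still denoted $n$, has power $P'=P+9d\epsilon/4$.

*Part (b).* We find a point at which about $d/2$ well-separated lattice points are nearly tied, and compare two bounds on the growth of $\psi$ there.

The covering radius is at most $2\mathbb E\|e_Q\|$, as is seen by averaging $\operatorname{dist}(z,\mathcal L)\le\operatorname{dist}(v,\mathcal L)+\operatorname{dist}(z-v,\mathcal L)$ over $v$ (cf. [17]). Hence, for every $y$, the vector $w=Q(y+n)-y$ satisfies $\mathbb E\|w\|^2\le b^2d^2$, where $b=5\sqrt M$.

Let $F(y)=\mathbb E\psi(y+n)$, so that $\nabla F(y)=\sum_\lambda\lambda\,u(y-\lambda)$. The bound on $\nabla\ln u$ permits termwise differentiation. Since $\sum_\lambda u(y-\lambda)=1$,
$$\nabla^2F(y)=\mathbb E[w\beta^T],\qquad\beta=(\nabla\ln u)(-w),\qquad\|\beta\|\le1 .$$
In particular, $\operatorname{tr}\nabla^2F\le bd$ everywhere.

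Let $y_0$ minimize the periodic function $F(y)-\|y\|^2/2$. There $\nabla^2F$ dominates the identity. For every orthogonal projection $\Pi$ of rank at least $d/2$, it follows that at $y_0$
$$\mathbb E\|\Pi w\|\ge\operatorname{tr}(\Pi\nabla^2F)\ge d/2 .$$
By Cauchy–Schwarz,
$$\Pr[\|\Pi w\|\ge d/4]\ge1/(16b^2).\tag{E.2}$$

For a random vector $Z$, let $\Gamma(Z)=\mathbb E\psi(y_0+Z)-\psi(y_0)$. Since $n$ is centered, Jensen's inequality and the heat equation give
$$\Gamma(\sqrt TG)\le\mathbb EF(y_0+\sqrt TG)-\psi(y_0)\le\Gamma(n)+bdT/2.\tag{E.3}$$
Condition on $\|n\|$. By rotation invariance, $n$ has the law of the conditional mean of $\|n\|G/\mathbb E\|G\|$ given $G/\|G\|$. Jensen's inequality, (E.3) and $(\mathbb E\|G\|)^2\ge d/2$ then yield
$$\Gamma(2n)\le\Gamma(n)+4bP' .$$

Define the deficit $\delta(\lambda)=\psi(y_0)-\langle y_0,\lambda\rangle+\|\lambda\|^2/2\ge0$. For $\lambda=Q(y_0+n)$,
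$$\psi(y_0+2n)-\psi(y_0)\ge2\langle n,\lambda\rangle-\delta(\lambda)=2[\psi(y_0+n)-\psi(y_0)]+\delta(\lambda).$$
Taking expectations gives
$$\Gamma(n)+\mathbb E\,\delta(Q(y_0+n))\le4bP',\tag{E.4}$$
where both terms on the left are nonnegative.

By (E.2) and Markov's inequality, each $\Pi$ as above admits a lattice point with $\|\Pi(\lambda-y_0)\|\ge d/4$ and $\delta(\lambda)\le128b^3P'$. Choose $\lfloor d/2\rfloor$ such points successively, each time projecting off the span of the earlier vectors $\lambda_i-y_0$. These points are pairwise at distance at least $d/4$. Sudakov's minoration gives
$$\Gamma(\sqrt TG)\ge\sqrt T\,\mathbb E\max_i\langle G,\lambda_i\rangle-128b^3P'\ge c_1d\sqrt{T\ln d}-128b^3P',$$
with $c_1>0$ absolute. Combining this with (E.3) and (E.4) at $T=c_1^2\ln d/b^2$, we obtain
$$P'\ge\frac{c_1^2\,d\ln d}{264\,b^4}.$$
Subtracting $9d\epsilon/4$ and undoing the scaling proves (b).

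*Part (c).* Chaining the GDP inequality and rescaling, we may assume $\Delta=1$ and $1/2\le\mu\le1$. Then $D\le4Md$. Compare a unit input $x$ with the input $0$. Put $t=Ux$ and $J=\lambda-Q(v+n)$, where $n$ is a fresh copy of the PPN. The variable $X=\langle J,t\rangle$ is a post-processing of the view.

Under $x$, Lemma E.1 gives $\mathbb EX=1$ and $\mathbb EX_-\le P/2$. Under $0$, the vectors $J$ and $t$ are independent, so $X$ is symmetric and $\mathbb EX^2\le4D/d\le16M$.

Hölder's inequality gives $\Phi(\Phi^{-1}(p)+1)\le e\,p^{2/3}$. Hence $\Pr_x[X>y]\le e(16M/y^2)^{2/3}$, an integrable tail. Together with $\mathbb E_xX=1$, this bounds $\Pr_x[X>1/2]$ below by a positive function of $M$.

Privacy gives such a bound for $\Pr_0[X>1/2]=\Pr_0[X<-1/2]$, and then for $\Pr_x[X<-1/2]$. Thus $P\ge2\,\mathbb E_xX_-\ge c_M$.

*Part (d).* Use the smoothed PPN. Let $y_0$ be a vertex of the cubic cell and put $s=4\sqrt{P'/d}$. For $\xi\in\{\pm1\}^d$, the output $Q(y_0+s\xi+n)$ reveals the signs of $s\xi+n$. These differ from $\xi$ in at most $\|n\|^2/s^2$ places, and hence in at most $d/8$ places with probability at least $1/2$.

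Since $\ln u$ is $1$-Lipschitz, the same set of outputs has probability at least $e^{-s\sqrt d}/2$ at $y_0$. Averaged over uniform $\xi$, this probability is at most $e^{-d/4}$ by Hoeffding's inequality. Therefore $4\sqrt{P'}\ge d/4-\ln2$. Subtracting $9d\epsilon/4$ from $P'$ and undoing the scaling proves (d). ∎
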